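# A Branching Noise Tail Identifies Nonparametric, Heterogeneous Causal Effects Without Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) asked when a confounded causal effect can be recovered from the joint distribution of treatment and outcome alone. Their answer concerns a constant effect shared by all units. We show that identifiability is possible without any functional form for the outcome equation. Let the treatment be a bounded confounded term plus independent noise, and let the mean response given that term be real-analytic in the dose. The latent variables may modify the response in any other way. If the noise has a log-normal tail, or a tail in an infinite-dimensional class that includes Weibull tails of irrational shape, then the entire dose–response curve is identifiable. The proof continues the observed densities around a branch point, and each circuit supplies a new equation for the latent response. Identifiability fails for Gaussian noise, for responses that are merely smooth, and for Gaussian confounding. For polynomial responses, we give a necessary and sufficient condition that covers every noise law and can be read from the treatment distribution. For log-normal noise, we also prove a uniform logarithmic estimation rate.

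## 1. Introduction

The hidden traits that determine how much treatment a unit receives usually also affect how the unit responds. An observational study must therefore deal with confounding and effect heterogeneity together. The standard remedies require a third variable, such as an instrument (Florens et al., 2008; Imbens & Newey, 2009) or a proxy (Miao et al., 2018).

Li et al. (2026) studied what remains possible when only the treatment $T$ and the outcome $O$ are observed. In their linear model, identifiability comes from a contrast in Gaussianity between the treatment noise and the confounders. Their nonlinear extension retains the term $\alpha T$ with a single constant $\alpha$, and they leave the general nonlinear problem open. The constant is essential to their method, which locates the one direction in the $(T,O)$ plane along which the noise acts. When each unit has its own response curve, there is no such direction.

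We consider the model
$$T=U+\epsilon,\qquad O=g(T,W),\tag{1}$$
where $W$ is latent and of any dimension, $U$ is a function of $W$, and $\epsilon$ is independent of $W$. Our results are as follows.

1. Suppose $U$ is bounded, the mean response is analytic in the dose, and $\epsilon$ has a *branching tail*, for example a log-normal one. Then the dose–response curve and the effects on the treated are identifiable (Theorem 1).
2. Suppose the mean response is a polynomial of degree at most $d$, and $U$ is bounded or light-tailed. If $d$ is below a *rank* determined by the law of $T$, then the same quantities are identifiable, with no knowledge of the noise law (Theorem 2).
3. If $d$ reaches this rank, then some distributions of $(T,O)$ admit a continuum of effects on the treated. A companion rank gives the exact threshold for the dose–response curve (Theorems 2 and 3).
4. If analyticity is weakened to smoothness, or $U$ is allowed to be Gaussian, then result 1 fails for every noise law (Theorem 4).

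One consequence is a dichotomy for noise densities proportional to $\exp(-|x|^\kappa)$. Such noise identifies every analytic dose–response curve under bounded confounding if and only if $\kappa$ is irrational. The Gaussian and Laplace laws are thus exceptions within their own family.

## 2. Preliminary

### 2.1. Analytic Foundations

#### § Branches

Let $f(x)=F(\log x)$ for $x>0$, with $F$ entire. The $n$-th *branch* of $f$ is
$$f_n(x)=F(\log x+2\pi i n),\qquad n\in\mathbb Z.$$
It is the result of continuing $f$ around the origin $n$ times.

**Definition 1.** (Branching tail) A law has a *branching tail* $f$ if, on some half-line $(x_0,\infty)$ with $x_0>0$, it has a density $f$ of one of the following types.

- **(L)** $f(x)=Cx^{-1}\exp\{-(\log x-a)^2/(2s^2)\}$, with $C,s>0$.
- **(S)** $f(x)=\sum_k h_kx^{\alpha_k}$, where the series converges absolutely for every $x>0$, each $h_k\ne0$, the real exponents $\alpha_k$ are distinct modulo 1, and $\sum_{\alpha_k\neq0}1/|\alpha_k|=\infty$.

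The symbol $f$ always denotes the formula on all of $(0,\infty)$.

**Remark.** Type (S) contains the multiples of $x^p\exp(-cx^\kappa)$ for $c>0$ and irrational $\kappa$. It therefore covers the Weibull, Fréchet, generalized gamma and generalized normal laws for almost every shape. The law is unrestricted on $(-\infty,x_0]$, so laws with branching tails are dense in total variation.

The branches of the two types are
$$f_n(x)=e^{2\pi^2n^2/s^2}\,w(x)^nf(x),\qquad w(x)=e^{-2\pi i(\log x-a)/s^2},\tag{2}$$
$$f_n(x)=\sum_k h_ke^{2\pi in\alpha_k}x^{\alpha_k}.\tag{3}$$

#### § Rank

Let $\mathcal R$ be one of two classes of finite signed measures on $\mathbb R$:

- $\mathcal R_b$, the measures with bounded support;
- $\mathcal R_e$, the measures $c$ with an exponential moment, meaning $\int e^{\delta|u|}\,d|c|<\infty$ for some $\delta>0$.

For $c\in\mathcal R$, the transform $\hat c(\omega)=\int e^{i\omega u}c(du)$ is analytic near the real axis. If $c\ne0$, its real zeros are isolated, so convolution by $c$ is injective on finite measures. If $c$ is a probability measure, convolution by $c$ is also injective on polynomials, because it preserves the leading term.

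An *operator* $\mathcal L=\sum_{j=0}^dt^jc_j$, with $c_j\in\mathcal R$, acts on measures of polynomial growth by
$$\mathcal L\eta=\sum_jt^j\,(c_j*\eta).$$
We identify functions with the measures of which they are densities. In particular, $\mathcal L1=\sum_jc_j(\mathbb R)t^j$. The action on point masses determines the coefficients. The *degree* is the largest $j$ with $c_j\ne0$. The identity
$$c*(t\eta)=t\,(c*\eta)-(tc)*\eta\tag{4}$$
shows that compositions of operators are operators, and that degrees add under composition.

**Definition 2.** (Rank) For a probability law $P$, the *rank* $r(P)$ is the least degree of a nonzero operator with $\mathcal LP=0$. The *mean rank* $r_0(P)$ is the least degree of an operator with $\mathcal LP=0$ and $\mathcal L1\ne0$. Either is infinite if no such operator exists.

Both depend on $\mathcal R$, and $1\le r\le r_0$. A relation $\mathcal LP=0$ is a generalized Stein identity for $P$.

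### 2.2. Problem Setting

In the structural causal model (SCM) (1), $W$ takes values in a standard Borel space. It collects all latent confounders and all outcome noise. Let $\mu$, $Q$ and $P_T=\mu*Q$ be the laws of $U$, $\epsilon$ and $T$. We assume throughout that $\mathbb E|g(t,W)|$ and $\mathbb E[|O|;|T|\le K]$ are finite for all $t$ and $K$.

The targets are
$$\theta(t)=\mathbb E[g(t,W)]=\mathbb E[O\mid do(T=t)],\qquad \tau(t,t')=\mathbb E[g(t,W)\mid T=t'].$$
The first is the dose–response curve. The second, defined for $P_T$-almost every $t'$, gives all effects on the treated and determines $\theta$.

Using a regular conditional law of $W$ given $U$, put
$$m(t,u)=\mathbb E[g(t,W)\mid U=u],\qquad \lambda_t(du)=m(t,u)\mu(du).$$
Independence of $\epsilon$ and $W$ gives
$$\theta(t)=\lambda_t(\mathbb R),\qquad \tau(t,t')P_T(dt')=(\lambda_t*Q)(dt').\tag{5}$$
The observed law determines $M(dt)=\mathbb E[O;T\in dt]$. For compactly supported continuous $q$,
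$$\int q\,dM=\iint q(u+e)\,m(u+e,u)\,\mu(du)\,Q(de).\tag{6}$$

We use one of two assumptions at a time.

**Assumption 1.** (Analytic response) $U$ is bounded. For $\mu$-almost every $u$, the function $m(\cdot,u)$ extends holomorphically to a common open set $\Omega\supset\mathbb R$. Moreover, $\int\sup_{t\in K}|m(t,u)|\,\mu(du)<\infty$ for every compact $K\subset\Omega$.

**Remark.** The bound on $U$ and the set $\Omega$ need not be known, and $\Omega$ may be arbitrarily thin. No smoothness in $u$ is required. One example is a binary outcome with success probability $\mathrm{logistic}(A_0+A_1t)$, where $A_1$ is bounded and $(A_0,A_1,U)$ has any dependence. Another is a tanh network in $t$ whose bounded weights are arbitrary functions of $W$.

**Assumption 2.** (Polynomial response) $\mu\in\mathcal R$ and $\lambda_t=\sum_{j=0}^dt^j\nu_j$, with each $\nu_j\in\mathcal R$.

**Remark.** This holds if $\mu\in\mathcal R$ and $g(t,W)=\sum_{j\le d}A_jt^j$ with square-integrable random coefficients. The class $\mathcal R_e$ allows Gaussian, exponential and Laplace confounding.

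As in Li et al. (2026), a quantity is *identifiable* in a class of SCMs if any two members with the same law of $(T,O)$ agree on it. Tildes mark the objects of the second SCM.

## 3. Identifiability

### 3.1. Theoretical Results

#### § Condition 1: Identifiable

**Condition 1.** Assumption 1 holds and $Q$ has a branching tail.

**Theorem 1.** *In the class of all SCMs satisfying Condition 1, the laws $\mu$ and $Q$ and the measures $\lambda_t$, $t\in\mathbb R$, are identifiable. Hence $\theta$ and $\tau$ are identifiable.*

The type of the tail, its parameters, its starting point and the body of $Q$ are all unknown.

**Intuition.** At a large dose $t$, the data give one weighted average of $m(t,\cdot)$, with weight $f(t-u)$. Move $t$ through the complex plane, once around the support of $U$. The response returns to its initial value, but the weight becomes $f_1(t-u)$. Repeating the circuit gives infinitely many weighted averages of the same function, which is what an instrument would supply.

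Call $(\lambda_t)$ an *analytic family* if $\lambda_t=m(t,\cdot)\mu$, where $\mu$ is a finite positive measure with bounded support and $m$ is as in Assumption 1. Constant families are analytic. So are differences of analytic families, as one sees by using the dominating measure $\mu+\tilde\mu$ and the domain $\Omega\cap\tilde\Omega$.

The following two lemmas are proved in Appendix A.

**Lemma 1.** *Let $f,\tilde f$ be branching tails, and let $(\lambda_t),(\tilde\lambda_t)$ be analytic families on $[-b,b]$. If*
$$\int f_n(t-u)\,\lambda_t(du)=\int\tilde f_n(t-u)\,\tilde\lambda_t(du)\tag{7}$$
*holds for $n=0$ and all large $t$, then it holds for all $n\in\mathbb Z$ and all $t>b$.*

**Lemma 2.** *Fix a branching tail $f$ and $b>0$. For all sufficiently large $t$, the only finite signed measure $\lambda$ on $[-b,b]$ with $\int f_n(t-u)\lambda(du)=0$ for all $n$ is $\lambda=0$. For type (L), it suffices that these integrals be bounded in $n$.*

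*Proof of Theorem 1.* Take two SCMs that satisfy Condition 1 and have the same observed law. Let $b$ bound both $|U|$ and $|\tilde U|$. By (6), on a right half-line $P_T$ and $M$ have the continuous densities
$$\int f(t-u)\,\mu(du)\qquad\text{and}\qquad\int f(t-u)\,\lambda_t(du).$$
The same is true in the second SCM. Lemma 1 therefore gives (7), and also
$$\int f_n(t-u)\,\mu(du)=\int\tilde f_n(t-u)\,\tilde\mu(du)\qquad(n\in\mathbb Z,\ t>b).\tag{8}$$

*Part 1: $f=\tilde f$.* Suppose that $f$ has type (L) and $\tilde f$ has type (S). By (3), the right side of (8) is bounded in $n$. Lemma 2 then gives $\mu=0$, which is impossible. So the two types agree.

If both have type (L), then $f(t-u)/f(t)\to1$ as $t\to\infty$, uniformly for $|u|\le b$, and likewise for $\tilde f$. Thus (8) with $n=0$ gives $\tilde f(t)/f(t)\to1$. Since $\log(\tilde f/f)$ is a polynomial in $\log t$, it vanishes.

If both have type (S), multiply (8) by $e^{-2\pi in\alpha_k}$, average over $1\le n\le N$, and let $N\to\infty$. By dominated convergence, only terms with exponent congruent to $\alpha_k$ modulo 1 survive. The left side has a nonzero limit. Hence there is exactly one $j$ with $\tilde\alpha_j\equiv\alpha_k$, and
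$$h_k\int(t-u)^{\alpha_k}\mu(du)=\tilde h_j\int(t-u)^{\tilde\alpha_j}\tilde\mu(du).$$
Letting $t\to\infty$ gives $\alpha_k=\tilde\alpha_j$ and $h_k=\tilde h_j$. By symmetry, the two series have the same terms.

*Part 2: the remaining objects agree.* Now Lemma 2 and (8) give $\mu=\tilde\mu$. Cancelling $\mu$ in $\mu*Q=\mu*\tilde Q$ gives $Q=\tilde Q$.

Lemma 2 and (7) give $\lambda_t=\tilde\lambda_t$ for all large $t$. For each Borel set $E$, the function $t\mapsto\lambda_t(E)-\tilde\lambda_t(E)$ is real-analytic on $\mathbb R$, so it vanishes identically. Equation (5) completes the proof. ∎

**Remark.** The theorem also identifies interventional distributions. Suppose $g(t,W)=G(t,W)+V(W)$, where $V$ is arbitrary and $G(\cdot,w)$ is holomorphic on $\Omega$ and locally bounded uniformly in $w$. For each real $\xi$, the outcomes $\cos\xi O$ and $\sin\xi O$ satisfy Assumption 1. Theorem 1 then identifies the characteristic function of $O$ under $do(T=t)$, and hence all quantile effects.

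#### § Condition 2: Identifiable

For polynomial responses we can treat every noise law. We can also compare against SCMs whose noise is completely unrestricted.

**Condition 2.** Assumption 2 holds and $d<r(Q)$.

**Theorem 2.** *Suppose an SCM satisfies Condition 2. Then every SCM that satisfies Assumption 2 with the same $d$ and $\mathcal R$, and has the same law of $(T,O)$, has the same $\tau$. For $\theta$, the weaker inequality $d<r_0(Q)$ suffices.*

If the rank is infinite, the degree $d$ need not be known.

**Intuition.** Two explanations of the same data can be combined into a Stein identity for $Q$ of degree at most $d$. If $Q$ has no such identity, the two explanations must agree.

In operator products, $\mu^k$ denotes convolution by $\mu$ repeated $k$ times.

**Lemma 3.** *Let $\mu\in\mathcal R$ be a probability measure, and let $\mathcal H$ be an operator of degree at most $d$. There is an operator $\mathcal H^\circ$ of degree at most $d$ with $\mu^{d+1}\mathcal H=\mathcal H^\circ\mu$. Moreover, $r(\mu*Q)=r(Q)$ and $r_0(\mu*Q)=r_0(Q)$.*

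*Proof of Theorem 2.* Put $\mathcal H=\sum_jt^j\nu_j$, and define $\tilde{\mathcal H}$ likewise. Then $\theta=\mathcal H1$. By (6),
$$\mathcal HQ=\tilde{\mathcal H}\tilde Q,\qquad \mu*Q=\tilde\mu*\tilde Q.$$
Choose $\mathcal H^\circ$ with $\tilde\mu^{d+1}\tilde{\mathcal H}=\mathcal H^\circ\tilde\mu$, and set
$$\mathcal L=\tilde\mu^{d+1}\mathcal H-\mathcal H^\circ\mu.$$
This operator has degree at most $d$, and
$$\mathcal LQ=\tilde\mu^{d+1}\tilde{\mathcal H}\tilde Q-\mathcal H^\circ\tilde\mu\tilde Q=0.$$
Since $\mu*1=\tilde\mu*1=1$, we also have $\mathcal L1=\tilde\mu^{d+1}(\theta-\tilde\theta)$. If $d<r_0(Q)$, then $\mathcal L1=0$, and so $\theta=\tilde\theta$.

If $d<r(Q)$, then $\mathcal L=0$. Consequently,
$$\tilde\mu^{d+1}\mathcal H\tilde\mu=\mathcal H^\circ\tilde\mu\mu=\tilde\mu^{d+1}\tilde{\mathcal H}\mu.$$
Cancelling $\tilde\mu^{d+1}$ and comparing coefficients gives $\nu_j*\tilde\mu=\tilde\nu_j*\mu$. It follows that
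$$\tilde\mu*\nu_j*Q=\tilde\nu_j*\mu*Q=\tilde\mu*\tilde\nu_j*\tilde Q.$$
Hence $\nu_j*Q=\tilde\nu_j*\tilde Q$ for each $j$, and (5) gives $\tau=\tilde\tau$. ∎

The next lemma computes some ranks.

**Lemma 4.**

*(i) Over $\mathcal R_e$, $r(Q)=1$ if and only if $Q$ has an exponential moment. In that case $r_0(Q)=1$.*

*(ii) Over $\mathcal R_b$, Gaussian laws and bounded laws have $r=r_0=1$. A finite Gaussian mixture with exactly $k$ distinct variances has $r=k$. The logistic law and all laws with branching tails have $r=\infty$.*

*(iii) Over either class, log-normal laws have $r=\infty$. The laws of infinite rank contain a dense $G_\delta$ set in total variation.*

#### § Condition 3: Unidentifiable

**Condition 3.** Assumption 2 holds and $d\ge r(Q)$.

**Theorem 3.** *Let $d\ge r(Q)$. There is a probability measure $\pi\in\mathcal R$ with the following property. Consider any SCM satisfying Condition 3 with noise law $Q$ and $g(t,W)=\sum_{j\le d}A_jt^j$. Suppose the law of $(U,A)$ dominates a positive multiple of $\pi\otimes\mathrm{Leb}|_B$ for some ball $B\subset\mathbb R^{d+1}$. Then $\tau$ has a continuum of feasible values, even if $Q$ and $\mu$ are known. If $d\ge r_0(Q)$, the same statement holds for $\theta$.*

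**Intuition.** A Stein identity prescribes a change in the dependence between $U$ and the coefficients that leaves the whole observed law unchanged.

*Proof.* Take a nonzero $\mathcal L=\sum_{j\le d}t^jc_j$ with $\mathcal LQ=0$. For the last claim, also require $\mathcal L1\neq0$. Let $\pi$ be proportional to $\sum_j|c_j|$. Choose a smooth probability density $\psi$ with compact support in $B$, and put
$$\Delta(du,da)=-\sum_jc_j(du)\,\partial_{a_j}\psi(a)\,da.$$
The $u$-marginal of $\Delta$ is zero. For small $|\rho|$, adding $\rho\Delta$ to the law of $(U,A)$ therefore gives a probability law with the same $\mu$.

Let $q(t,o)$ be smooth and compactly supported, and set
$$k(t)=\int\partial_oq\Big(t,\sum_ia_it^i\Big)\psi(a)\,da.$$
Integration by parts in $a_j$ shows that $\mathbb E\,q(T,O)$ changes by
$$\rho\sum_j\int t^jk(t)\,(c_j*Q)(dt)=\rho\int k\,d(\mathcal LQ)=0.$$
So the observed law does not depend on $\rho$.

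A second integration by parts shows that $\nu_j$ changes by $\rho c_j$. Thus $\theta$ changes by $\rho\mathcal L1$, and $\tau(t,t')P_T(dt')$ changes by $\rho\sum_jt^j(c_j*Q)(dt')$. The latter is nonzero for some $t$, because some $c_j*Q$ is nonzero. ∎

Two dichotomies follow.

**Corollary 1.** *Let $O=A_0+A_1T$, where $A_0,A_1$ are square-integrable and $U$ has an exponential moment. The average effect $\mathbb EA_1$ is identifiable for every such law of $(U,A_0,A_1)$ if and only if $\epsilon$ has no exponential moment.*

**Corollary 2.** *Let $Q$ have density proportional to $|x|^p\exp(-c|x|^\kappa)$ on $\mathbb R$ or on $(0,\infty)$, with $c>0$ and $\kappa\ne0$. Among SCMs with noise law $Q$ that satisfy Assumption 1, $\theta$ is identifiable if and only if $\kappa$ is irrational. For rational $\kappa$, identifiability fails however small the bound on $U$ is.*

#### § Condition 4: Unidentifiable

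**Condition 4.** Assumption 1 is relaxed in one of two ways: (a) $m$ need only be infinitely differentiable, or (b) $U$ may be Gaussian.

**Theorem 4.** *Under either form of Condition 4, and for every noise law $Q$, the curve $\theta$ is unidentifiable. This holds even for binary outcomes with $Q$ and $\mu$ known.*

*Proof.* In case (a), let $\mu$ have a smooth symmetric density supported in $[-1,1]$. In case (b), let $\mu$ be standard Gaussian. Define the functions $p=\mu*Q$ and $k=(\sin u\cdot\mu)*Q$. Then $|k|\le p$ and $k\not\equiv0$.

In case (a), choose a smooth $\chi$ with values in $[0,1]$, with compact support in $\{p>0\}$, and with $\chi k\not\equiv0$. In case (b), take $\chi=1$; here $p$ and $k$ are entire, and $p>0$ on $\mathbb R$. Consider binary outcomes with success probabilities
$$m(t,u)=\frac{1+\chi(t)\sin u}{2},\qquad \tilde m(t,u)=\frac{1+\chi(t)k(t)/p(t)}{2}.$$
Both have the required regularity. Since $\mathbb E[\sin U\mid T]=k(T)/p(T)$, they induce the same observed law. However, $\theta\equiv1/2$ and $\tilde\theta\not\equiv1/2$. ∎

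#### § Discussion

By Lemma 3, the treatment and its noise have the same ranks. Under Assumption 2, the population law of $T$ therefore decides between Conditions 2 and 3. For example, the criterion in Corollary 1 says that $T$ has no exponential moment.

Condition 1 requires an exact tail formula; asymptotic equivalence is not enough for our proof. Theorem 1 also compares SCMs that both satisfy this condition. Whether the second SCM can have unrestricted noise, as it can in Theorem 2, remains open.

### 3.2. Finite-Sample Analysis

Analytic continuation is unstable, so identifiability alone does not guarantee any accuracy from a sample. For log-normal noise, the argument can be made quantitative.

Fix $b,B,\sigma>0$ and a compact set $\Theta\subset\mathbb R\times(0,\infty)$. Let $\mathfrak M$ consist of the SCMs in which:

- $\log\epsilon\sim\mathcal N(a,s^2)$ for some $(a,s)\in\Theta$;
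- $|U|\le b$ and $|O|\le1$;
- each $m(\cdot,u)$ is holomorphic and bounded by $B$ on the strip $|\operatorname{Im}t|<\sigma$.

Measure the distance between two observed laws by
$$\sup_x|(P_T-\tilde P_T)(-\infty,x]|+\sup_x|(M-\tilde M)(-\infty,x]|.\tag{9}$$
Given $N$ independent observations, choose a member of $\mathfrak M$ whose distance from the empirical law is within $N^{-1/2}$ of the infimum. Choosing from a countable dense subset makes this measurable. Let $\hat\theta$ be the dose–response curve of the chosen SCM.

**Theorem 5.** *For each compact interval $I$, there are $C,c>0$ such that, for all $N\ge2$,*
$$\sup_{\mathfrak M}\ \mathbb E\sup_{t\in I}|\hat\theta(t)-\theta(t)|\le C(\log N)^{-c}.$$

The proof is in Appendix B. Li et al. (2026) also report a logarithmic rate for their estimator of a single constant under Gaussian noise. We do not claim that our exponent is optimal or that the estimator is practical.

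## 4. Related Work

**§ No auxiliary variables.** Li et al. (2026) and Lewbel et al. (2024) identify a constant coefficient from the distribution of independent errors. Centorrino et al. (2019) treat correlated random slopes without instruments, but require the intercept to be uncorrelated with the regressor. For nonparametric continuous treatments, Zhang (2026) derives sharp bounds under Lipschitz restrictions. We know of no earlier point-identification result for a nonseparable outcome equation of the generality of Theorem 1 from $(T,O)$ alone.

**§ Instruments and proxies.** Polynomial random-coefficient outcomes were studied with instruments by Florens et al. (2008) and Masten & Torgovitsky (2016). Newey & Stouli (2018) relate the number of coefficients to the number of instrument values required. The rank plays the role of that number here. In particular, the Gaussian mixtures of Lemma 4 are a heterogeneous-effect counterpart of identification through variance regimes (Rigobon, 2003; Lanne & Lütkepohl, 2010). Recent nonparametric results still use an instrument (Chen et al., 2026) or a proxy (Vollmer et al., 2026).

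**§ Extremes.** Gnecco et al. (2021), Wang & Miao (2024) and Bodik & Thams (2026) use limits along extreme observations to reduce the influence of confounders. Corollary 1 is close in spirit, but it needs no tail regularity and gives an exact criterion. Theorem 1 recovers effects at ordinary doses for responses that need have no limiting form.

**§ Techniques.** Lemma 3 is an instance of the common-multiple condition of Ore (1931). Polynomial Stein operators were studied algebraically by Azmoodeh et al. (2023). The factors $w^n$ in (2) also underlie the moment indeterminacy of the log-normal law (Heyde, 1963). Recovering $m$ from (6) resembles identifying a time-varying channel from a single input (Kozek & Pfander, 2005).

## 5. Conclusion

The joint distribution of treatment and outcome can determine a nonparametric dose–response curve, even when latent variables both confound the treatment and modify its effect. A branching noise tail suffices for analytic responses under bounded confounding. For polynomial responses, the Stein identities of the treatment distribution are the only obstruction. It remains open to characterize all noise laws that identify analytic responses, and to determine the optimal estimation rates.

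## A. Proofs of Lemmas and Corollaries

**Proof of Lemma 1.** For $n=0$, both sides of (7) are real-analytic on $(b,\infty)$, so they agree there. Fix $t_0>b$. The set $\Omega\cap\tilde\Omega$ contains a thin rectangular loop, based at $t_0$, that encloses $[-b,b]$ without meeting it.

Along this loop, $\log(t-u)$ has a determination that is jointly continuous in $t$ and $u\in[-b,b]$, and locally holomorphic in $t$. By the domination in Assumption 1,
$$\int F(\log(t-u))\,m(t,u)\,\mu(du)$$
is an analytic continuation of the left side along the loop. One counterclockwise circuit adds $2\pi i$ to $\log(t-u)$ for every $u$, and leaves $m(t,u)$ unchanged. The same applies to the right side. Equal germs have equal continuations, so traversing the loop $n$ times gives (7) at $t_0$. ∎

**Proof of Lemma 2.** For type (L), take $t>b$ so large that $\log\frac{t+b}{t-b}<s^2$. Then $u\mapsto w(t-u)$ maps $[-b,b]$ homeomorphically onto a proper arc of the unit circle. Push the measure $f(t-u)\lambda(du)$ forward to the circle. By (2), its Fourier coefficients are $O(e^{-2\pi^2n^2/s^2})$, so it has a real-analytic density. This density vanishes off the arc, and hence everywhere. Since $f>0$, we obtain $\lambda=0$.

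For type (S), take any $t>b$, and consider the entire function
$$Z(z)=\int(t-u)^z\lambda(du).$$
Multiply the hypothesis by $e^{-2\pi in\alpha_k}$ and average over $n$. By (3), this gives $Z(\alpha_k)=0$ for every $k$. If the exponents have a finite accumulation point, then $Z=0$.

Otherwise $|\alpha_k|\to\infty$, and $\sum1/|\alpha_k|$ diverges over either the positive or the negative exponents. The function $(t+b)^{-z}Z(z)$ is bounded in the right half-plane, and $(t-b)^{-z}Z(z)$ is bounded in the left half-plane. The zeros violate the Blaschke condition in one of these half-planes, so again $Z=0$.

Taking $z=0,1,2,\dots$ shows that $\lambda$ annihilates all polynomials. Hence $\lambda=0$. ∎

**Proof of Lemma 3.** For $d=0$, convolutions commute. For $d\geq1$, identity (4) gives $\mu\mathcal H=\mathcal H\mu+\mathcal H_1$, where $\mathcal H_1$ has degree at most $d-1$. By induction,
$$\mu^{d+1}\mathcal H=(\mu^d\mathcal H+\mathcal H_1^\circ)\mu.$$

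If $\mathcal L(\mu*Q)=0$, then $\mathcal L\mu$ annihilates $Q$. It has the same degree as $\mathcal L$ and the same value on $1$.

Conversely, let $\mathcal L$ be nonzero of degree $d$, with $\mathcal LQ=0$. Then $\mathcal L^\circ$ is nonzero, annihilates $\mu*Q$, and satisfies $\mathcal L^\circ1=\mu^{d+1}\mathcal L1$. Both equalities of ranks follow. ∎

We next record a device used twice below. Let $\mathcal W=\sum_jq_j(\partial)x^j$ be a differential operator, where the $q_j$ are polynomials. Let $\chi$ be a smooth probability density with compact support. Then
$$\eta\mapsto\chi*(\mathcal W\eta)=\sum_j(q_j(\partial)\chi)*(x^j\eta)\tag{10}$$
is an operator whose coefficients are supported in $\operatorname{supp}\chi$. It is nonzero on $1$ whenever $\mathcal W1\ne0$.

**Proof of Lemma 4.** Write $\phi=\hat Q$. For nonzero $c\in\mathcal R$, the degree-one operator
$$\mathcal A_c\eta=c*(t\eta)-(tc)*\eta$$
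annihilates $c$. If $c$ is a probability measure, then $\mathcal A_c1$ has slope one. Hence $r(Q)=r_0(Q)=1$ whenever $Q\in\mathcal R$.

*(i)* It remains to prove the converse. Suppose $t(c_1*Q)+c_0*Q=0$ with $c_1\ne0$. Then $(\hat c_1\phi)'=-i\hat c_0\phi$. On a punctured real neighborhood of zero, it follows that
$$(\log\phi)'=-(i\hat c_0+\hat c_1')/\hat c_1.$$
The right side is meromorphic at zero. It has no pole there, since $\log\phi(\omega)\to0$ as $\omega\to0$. Thus $\phi$ is analytic at zero, which is equivalent to $Q$ having an exponential moment (Lukacs, 1970, Ch. 7).

*(ii)* For $\mathcal N(a,v)$, apply (10) to $\mathcal W=v\partial+x-a$. Bounded laws belong to $\mathcal R_b$ and were treated above.

By (4), the operators of degree $d$ are exactly the maps $\eta\mapsto\sum_{j\le d}\gamma_j*(x^j\eta)$ with $\gamma_j\in\mathcal R$ and $\gamma_d\ne0$. When $Q$ has all moments, such an operator annihilates $Q$ exactly when
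$$\sum_{j\le d}\hat\gamma_j\,(-i\partial)^j\phi=0.\tag{11}$$

For a Gaussian mixture, write $\phi=\sum_{l=1}^ky_l$, where $y_l=\hat b_le^{-v_l\omega^2/2}$, the $v_l$ are distinct, and each $b_l$ is a nonzero finitely supported measure. Then
$$(-i\partial)^jy_l=B_{lj}e^{-v_l\omega^2/2},$$
where $B_{lj}$ belongs to the integral domain $\mathcal E$ of Fourier transforms of real, compactly supported distributions. The $k$ equations $\sum_{j=0}^k\Gamma_jB_{lj}=0$ have a nonzero solution in $\mathcal E^{k+1}$. Taking $\hat\gamma_j=\hat\chi\Gamma_j$ gives $r\le k$.

The functions $e^{-v_l\omega^2/2}$ are linearly independent over $\mathcal E$. Indeed, in a nontrivial relation, the nonzero coefficient with the smallest $v_l$ would have Gaussian decay. Its inverse transform would then be both analytic and compactly supported, and hence zero. So (11) forces each $y_l$ to solve the same differential equation. An equation of order $d$ has at most $d$ independent solutions on an interval where its leading coefficient has no zeros. Therefore $d\ge k$.

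For the standard logistic law, $\phi(\omega)=\pi\omega/\sinh\pi\omega$ has simple poles at $\omega=il$ for $l=1,2,\dots$. Equation (11) extends meromorphically to $\mathbb C$. Comparing poles of order $d+1$ gives $\int e^{-lu}\gamma_d(du)=0$ for all $l\ge1$. The Weierstrass theorem then gives $\gamma_d=0$, a contradiction. Other locations and scales are treated in the same way.

For a branching tail, suppose $\sum_jt^j(c_j*Q)=0$. Apply Lemmas 1 and 2 with $\lambda_t=\sum_jt^jc_j$ and $\tilde\lambda_t=0$. They give $\lambda_t=0$ for all large $t$, so every $c_j=0$.

*(iii)* It suffices to work over $\mathcal R_e$. Let $Q$ be log-normal, with moments $e_l=\exp(la+l^2s^2/2)$. Suppose $\sum_{j\le d}\gamma_j*(x^jQ)=0$, with the $\gamma_j$ not all zero. Put $g_{jk}=\int u^k\gamma_j(du)/k!$. These numbers are not all zero, and $|g_{jk}|\le C^{k+1}$. Taking $n$-th moments gives
$$\sum_{j\le d}\sum_{k\le n}g_{jk}\,(n)_k\,e_{n+j-k}=0,$$
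where $(n)_k$ is the falling factorial.

Let $h=\max\{j-k:g_{jk}\ne0\}$. For large $n$, the terms with $j-k=h$ sum to $R(n)e_{n+h}$, where $R$ is a nonzero polynomial. Every other nonzero term has $j-k=h-i$ with $1\le i\le n+h$ and $k\le d-h+i$. Also,
$$e_{l-i}/e_l\le\exp(-ia-ils^2/2)\qquad(0\le i\le l).$$
With a larger constant $C$, we obtain
$$|R(n)|\le C(Cn)^{d-h}\sum_{i\ge1}\big(Cn\,e^{-(n+h)s^2/2}\big)^i\longrightarrow0.$$
This is impossible, so $r(Q)=\infty$.

For the last assertion, let $\mathcal F_k$ be the set of laws annihilated by some $\sum_{j\le k}t^jc_j$ whose coefficients are $k$-Lipschitz functions satisfying
$$|c_j(u)|\le ke^{-|u|/k},\qquad \max_j\|c_j\|_\infty=1.$$
Composing an annihilator on the left with $\chi$ and normalizing shows that $\bigcup_k\mathcal F_k$ is the set of laws of finite rank. The admissible coefficient vectors form a compact set in the supremum norm. Hence each $\mathcal F_k$ is closed in total variation.

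Finally, the laws $(1-\eta)Q_0+\eta Q$, with $Q_0$ bounded, $Q$ log-normal and $0<\eta<1$, are dense. If a nonzero $\mathcal L$ annihilated one of them, then $c=\mathcal LQ$ would belong to $\mathcal R_e$. Either $c=0$, or the nonzero operator $\mathcal A_c\mathcal L$ annihilates $Q$. Both contradict $r(Q)=\infty$. ∎

**Proof of Corollary 1.** By the Cauchy–Schwarz inequality, Assumption 2 holds with $d=1$ and $\mathcal R=\mathcal R_e$. If $Q$ has no exponential moment, apply Lemma 4(i) and Theorem 2. Otherwise, use $\mathcal L=\mathcal A_Q$ in the proof of Theorem 3. Since $\mathcal A_Q1$ has slope one, the perturbation changes $\mathbb EA_1$ by $\rho$. ∎

**Proof of Corollary 2.** For irrational $\kappa$, apply Theorem 1.

For rational $\kappa$, write $\kappa=n_1/n_2$, with $n_1$ even and $n_2>0$. Let $q$ be the density of $Q$, and put $D=(x\partial-p)/\kappa$. In the variable $z=|x|^\kappa$, we have $D(|x|^pG(z))=|x|^pzG'(z)$. Therefore, away from zero,
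$$\prod_{j=0}^{n_2-1}(D-j)\,q=(-c)^{n_2}x^{n_1}q.$$
A distribution supported at zero is annihilated by a sufficiently high power of $x$. So, for large $K$, the operator
$$\mathcal W=x^K\prod_{j=0}^{n_2-1}(D-j)-(-c)^{n_2}x^{K+n_1}$$
has polynomial coefficients and annihilates $Q$. Since $n_1\ne0$, we have $\mathcal W1\ne0$.

By (10), $r_0(Q)<\infty$ over $\mathcal R_b$, and the coefficients of the annihilator can be supported in any prescribed interval. Apply Theorem 3 with $U\sim\pi$ and with $A$ independent of $U$ and uniform on a ball. All the resulting SCMs satisfy Assumption 1. ∎

## B. Proof of Theorem 5

The constants $C,c>0$ depend only on $\mathfrak M$ and $I$, and may change from line to line.

We use the following form of the two-constants theorem (Ransford, 1995, §4.3). Let a holomorphic function be bounded by $A$ on a disc-like domain, and by $\eta$ on a fixed nondegenerate segment in it. Then it is bounded by $A^{1-\gamma}\eta^\gamma$ on any fixed compact subset, where $\gamma\in(0,1)$ depends only on the three sets. Here "disc-like" means conformally equivalent to a disc.

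Take two members of $\mathfrak M$ whose distance (9) is at most a small $\delta$, and put $\ell=\log(1/\delta)$. We first prove that
$$\sup_I|\theta-\tilde\theta|\le C\ell^{-c}.\tag{12}$$

*Step 1: the noise parameters.* Let $\Phi$ be the standard Gaussian distribution function, and let $z\in\{\sqrt\ell/2,\sqrt\ell\}$. The Gaussian density is at least $\sqrt{\delta/(2\pi)}$ on $[0,\sqrt\ell]$. Since $|U|,|\tilde U|\le b$,
$$\Phi(z-3\sqrt\delta)\le\Phi(z)-\delta\le\Pr(\tilde\epsilon\le e^{a+sz}+2b).$$
Thus $\tilde a+\tilde s(z-3\sqrt\delta)\le a+sz+2be^{-a-sz}$. Using symmetry and both values of $z$ gives
$$|a-\tilde a|+|s-\tilde s|\le Ce^{-c\sqrt\ell}.$$
The noise densities therefore satisfy $\|f-\tilde f\|_1\le Ce^{-c\sqrt\ell}$.

*Step 2: the branches.* Fix $t_0>b$ so large that $2\pi|\log(x/t_0)|/s^2\le1/4$ for all $x\in[t_0-b,t_0+b+1]$ and all $(a,s)\in\Theta$. Put $J=[t_0,t_0+1]$ and
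$$D_n(t)=\int f_n(t-u)\,(\lambda_t-\tilde\lambda_t)(du),\qquad\eta_n=\sup_J|D_n|.$$
For $t\in J$,
$$\Big|\int_{t_0}^tD_0\Big|\le2\delta+B\|f-\tilde f\|_1.$$
This primitive is holomorphic and uniformly bounded on a fixed neighborhood of $J$. The two-constants theorem and Cauchy's estimate give $\eta_0\le Ce^{-c\sqrt\ell}$.

Now fix a loop inside the strip as in Lemma 1, and lift it to the universal cover of the strip minus $[-b,b]$. Choose a relatively compact disc-like neighborhood of one circuit together with the initial and terminal copies of $J$. On this neighborhood, the continuation of $D_n$ is bounded by $e^{C(n+1)^2}$. On the terminal copy of $J$, it equals $D_{n+1}$. Hence
$$\eta_{n+1}\le e^{C(n+1)^2}\eta_n^\gamma,$$
with $\gamma\in(0,1)$ independent of $n$. By induction,
$$\eta_n\le\exp\big(C(n+1)^2-c\gamma^n\sqrt\ell\big)\qquad(n\ge0).$$

*Step 3: approximating a constant by branches.* For $x\in[t_0-b,t_0+b+1]$, put $v=w(x)/w(t_0)$. Then $|v-1|\le1/4$ and
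$$\frac1{f(x)}=\Psi(v),\qquad\Psi(v)=\frac1{F\big(\log t_0+\frac{is^2}{2\pi}\operatorname{Log}v\big)}.$$
Since $F$ has no zeros, $\Psi$ is holomorphic for $|v-1|<1$. It is uniformly bounded for $|v-1|\le1/2$.

The Taylor polynomial of $\Psi$ at $1$ of degree $K$ has error at most $C2^{-K}$ for $|v-1|\le1/4$. When it is expanded in powers of $v$, its coefficients have absolute sum at most $C4^K$. Multiply this approximation by $f(t-u)$, with $x=t-u$, and integrate against $\lambda_t-\tilde\lambda_t$. By (2),
$$\sup_J|\theta-\tilde\theta|\le C2^{-K}+C4^K\max_{0\le n\le K}\eta_n.$$
Choose $K=\lfloor\log\ell/(4\log(1/\gamma))\rfloor$. Then $\gamma^K\ge\ell^{-1/4}$, and the right side is at most $C\ell^{-c}$. The function $\theta-\tilde\theta$ is holomorphic and bounded by $2B$ in the strip. One more application of the two-constants theorem gives (12).

*Step 4: sampling.* The functions $1\{T\le x\}$ and $O\,1\{T\le x\}$ form uniformly bounded VC-subgraph classes. The distance (9) between the empirical and true laws therefore has expectation at most $CN^{-1/2}$ (van der Vaart & Wellner, 1996, §2.14). By the triangle inequality, the same bound holds for the distance between the fitted and true laws.

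By Markov's inequality, this distance exceeds $N^{-1/4}$ with probability at most $CN^{-1/4}$. On that event, use $|\hat\theta-\theta|\le2B$. On its complement, apply (12) with $\delta=N^{-1/4}$. Enlarging $C$ covers the finitely many small values of $N$. ∎
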